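# On the Communication Needed to Agree on a Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

A human and a predictive model hold different evidence and must settle on one action. How long must they talk before, with probability $1-\delta$, some action is within $\varepsilon$ of optimal for both? The best known guarantee for Bayesian agents is $O(1/(\varepsilon\delta))$ messages, due to Collina, Goel, Gupta and Roth. We determine the answer for two actions, the case of binary classification. For every fixed $\delta$, the worst-case cost is
$$\log_2\log_2(1/\varepsilon)\pm O(1)\ \text{ bits}.$$
The upper bound holds for every prior and uses two messages, the second of which is the model's decision. The protocol is computed by linear programming and can be learned from samples. The lower bound holds for all randomised protocols with any number of rounds. With $d$ actions we prove a lower bound of $\Omega(\min\{d,1/\varepsilon\})$ bits, so the earlier guarantee is optimal up to a logarithmic factor when $d$ is of order $1/\varepsilon$. A weaker goal, that the human is willing to commit in advance to the model's decision, costs $O(\log d+\log\log(1/\varepsilon))$ bits for every $d$.

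## 1 Introduction

Predictive models often work with people who know things that the model does not. A clinician has examined the patient, while the model has read the scans. Neither can hand over all of this evidence, yet they need a decision that both endorse.

Aumann's theorem [2] and its dynamic versions [5, 11, 16] show that Bayesian agents with a common prior eventually agree. Aaronson [1] bounded the cost: $O(1/(\delta\varepsilon^2))$ bits bring two expectations within $\varepsilon$ with probability $1-\delta$. He asked whether any instance forces every protocol to use polynomially many bits in $1/\varepsilon$. Collina, Goel, Gupta and Roth [8] studied agreement on *actions*. They showed that if the agents take turns announcing their preferred action, then $O(1/(\varepsilon\delta))$ messages suffice. We call this the *announcement protocol*. Its dependence on $\varepsilon$ cannot be improved by a better analysis.

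> **Example 1: announcing decisions can be slow.** Let the state $i$ be uniform on $\{1,\dots,n\}$. The Human sees the odd member of $\{i,i+1\}$ and the Model sees the even member. The advantage of action $1$ over action $0$ is $(-1)^i\,i/n$.
>
> An agent who sees $v$, and considers both states $v-1$ and $v$ possible, expects an advantage of $(-1)^v/(2n)$. The Human therefore prefers action $0$ and the Model prefers action $1$. The only exception is an agent holding the largest signal that is still possible.
>
> While the agents repeat their usual preferences, each announcement rules out at most the largest remaining state. With $n=\lfloor1/(3\varepsilon)\rfloor$, they need $\Omega(1/\varepsilon)$ announcements to agree with probability $1/2$. Yet if each sends $\lfloor v/2\rfloor\bmod2$, both learn the state at once.

We show that a very short conversation exists for every binary decision. The difficulty is circular. Whatever the Model says last may change the Human's mind, and her objection may then change the Model's. We break the circle by having the Human describe how much she stands to gain from the Model's *forthcoming* reply. Signals that send the same description have nearly the same gain. Their average gain is nonnegative, because the reply is optimal for the Model. Nearly all of these signals then accept the reply.

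The description needs only constant relative precision, so there are $O(\log(1/\varepsilon))$ possible descriptions. The next example shows why this many are needed.

> **Example 2: unequal stakes.** Each agent holds a level in $\{1,\dots,n\}$, and the levels are almost always equal. When they differ, action $1$ is better if the Model's level is higher, and action $0$ is better otherwise. The stakes double with each level.
>
> Each agent's expectation is dominated by the small chance that the other's level is higher. The Human thus favours action $1$ and the Model favours action $0$, until the conversation nearly identifies the level. All of these preferences exceed $\varepsilon$ when $n$ is a small multiple of $\log(1/\varepsilon)$.

## 2 Main Results

We study the counterpart of Aaronson's question for decisions: *does agreeing on an action require polynomially many bits in $1/\varepsilon$?* To our knowledge, no upper bound of $o(1/\varepsilon)$ was known, even for two actions, and no lower bound for general protocols was known to grow with $1/\varepsilon$.

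**Upper bounds.** For two actions, $\log_2\log_2(1/\varepsilon)+O(1+\log(1/\delta))$ bits suffice (Theorem 1). For any number of actions, the same construction makes the Human willing to defer to the Model (Theorem 2). The binary protocol can be learned from a sample whose size is linear in the number of possible signals (Theorem 5).

**Lower bounds.** For two actions and fixed $\delta$, the upper bound is optimal up to an additive constant (Theorem 3). For many actions, polynomial communication is necessary (Theorem 4).

| Actions | Previous upper bound [8] | This paper |
|---|---|---|
| $d=2$ | $O(1/\varepsilon)$ | $\log_2\log_2(1/\varepsilon)\pm O(1)$ |
| $d\ge1/\varepsilon$ | $O(\varepsilon^{-1}\log d)$ | $\Omega(1/\varepsilon)$ |

*Table 1: Bits needed for agreement, with $\delta$ fixed.*

We do not determine the cost for a fixed number $d\ge3$ of actions, and we do not resolve Aaronson's question for real-valued expectations.

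### Preliminaries

The Human observes $X\in\mathcal X$ and the Model observes $Y\in\mathcal Y$. Both sets are finite, and the common prior $P$ on $\mathcal X\times\mathcal Y$ is arbitrary. There are $d$ actions. Action $a$ has expected utility $u_a(x,y)\in[0,1]$ given both signals.

In a *protocol*, the agents exchange bits that may depend on their own signals, earlier bits, private coins and public coins. Its *cost* is the largest number of bits sent. The transcript $T$ includes the public coins. At the end, the agents value action $a$ at
$$U_H(a)=\mathbb E[u_a\mid X,T],\qquad U_M(a)=\mathbb E[u_a\mid Y,T].$$
An action is *$\varepsilon$-optimal* for an agent if its value is within $\varepsilon$ of that agent's largest value.

**Definition 1.** A protocol reaches *$(\varepsilon,\delta)$-agreement* if, with probability at least $1-\delta$, some action is $\varepsilon$-optimal for both agents. We write $\mathrm{CC}_d(\varepsilon,\delta)$ for the least $C$ such that every instance with $d$ actions has such a protocol of cost at most $C$.

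For two actions, put
$$f=u_1-u_0,\qquad F(x)=\mathbb E[f\mid X=x],$$
$$\Delta_H=\mathbb E[f\mid X,T],\qquad \Delta_M=\mathbb E[f\mid Y,T].$$
Every $f$ with values in $[-1,1]$ arises from predicting a binary label under zero-one loss: let the label be $1$ with probability $(1+f)/2$.

## 3 Grouping Signals by Their Gain from Advice

A *reply rule* $\beta(\cdot\mid y)$ assigns a distribution over actions to each signal of the Model. Fix a default action $b$. The Human's gain from following $\beta$ in place of $b$ is
$$G_\beta(x)=\mathbb E\Big[\sum_a\beta(a\mid Y)\big(u_a(x,Y)-u_b(x,Y)\big)\,\Big|\,X=x\Big].$$

On signal $x$, the Human will send a level $j$ with probability $\alpha_j(x)$, using private coins. The Model will then reply according to a rule $\beta_j$. We write $G_j=G_{\beta_j}$, and use $\mathbb P_j$ and $\mathbb E_j$ for conditioning on level $j$ being sent.

**Lemma 1 (Equalising the gain).** *Fix a set $S\subseteq\mathcal X$, a default action $b$, and $v_0,\eta\in(0,1)$. Put $v_j=v_0(1+\eta)^j$ for $j\ge0$, and put $v_{-1}=0$. Let $J$ be the least index with $v_J>1$. There are functions $\alpha_0,\dots,\alpha_J:\mathcal X\to[0,1]$ with sum $\mathbf 1_S$, and reply rules $\beta_0,\dots,\beta_J$, such that every level $j$ of positive probability satisfies:*

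1. *The reply drawn from $\beta_j$ is optimal for the Model given $Y$ and $j$.*
2. *$G_j(X)\le v_j$ almost surely under $\mathbb P_j$.*
3. *$\mathbb E_j\,G_j(X)\ge v_{j-1}$.*

*They can be found by solving $J+1$ linear programmes, each with at most $|\mathcal X|+|\mathcal Y|$ variables.*

*Proof sketch.* At level $j$, solve a zero-sum game. One player selects part of the unassigned probability mass and receives $v_j$ per unit selected. The other chooses a reply rule and is paid the gain that it achieves on the selected mass. At a saddle point, selected signals gain at most $v_j$, and every signal left over gains at least $v_j$. The second fact supplies the lower bound on the average gain at the next level. $\square$

Parts 2 and 3 force the gain to be nearly constant within a level. Markov's inequality, applied to $v_j-G_j(X)\ge0$, gives
$$\mathbb P_j\big(G_j(X)\le0\big)\le\frac{v_j-v_{j-1}}{v_j}\le\eta\qquad(j\ge1).\tag{1}$$
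At level $0$ we have $G_0\le v_0$ and $\mathbb E_0G_0\ge0$. Writing $z^+=\max\{z,0\}$, this gives
$$\mathbb E_0(-G_0)^+\le\mathbb E_0\,G_0^+\le v_0,\qquad \mathbb E_0|G_0|\le2v_0.\tag{2}$$

## 4 Upper Bounds

**Theorem 1 (Agreement in two messages).** *Let $\varepsilon,\delta\in(0,1)$ and*
$$K=\frac{16}{\delta}\ln\frac{10}{\varepsilon\delta^2}.$$
*Every instance with two actions has a protocol in which the Human sends one of at most $K$ messages and the Model replies with an action $A$, such that:*

1. *$A$ is always optimal for the Model.*
2. *With probability at least $1-\delta$, either $A$ is also optimal for the Human, or $|\Delta_H|+|\Delta_M|\le\varepsilon$. This holds conditionally on each message of the Human.*
3. *The expected utility of $A$ is at least what either agent could achieve alone.*

*In particular, the protocol reaches $(\varepsilon,\delta)$-agreement.*

*Proof sketch.* The Human announces her preferred action, say $0$, so that $F(x)\le0$. She also sends her level from Lemma 1. After reply $1$, her expected advantage has the sign of $G_j(x)$. After reply $0$, it has the sign of $F(x)-G_j(x)$. The single inequality $G_j(x)\ge0$ therefore makes her accept both replies. By (1), it rarely fails when $j\ge1$. At level $0$, the bounds in (2) make any loss negligible. $\square$

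> **Interpretation of Theorem 1.** Outside the failure event, the agents either share an exactly optimal action or are both nearly indifferent. The theorem therefore also meets the stricter requirement of [8], under which each agent must find the other's best action $\varepsilon$-optimal.
>
> Since the prior is arbitrary, the protocol can be run on the posterior left by any earlier conversation. Any protocol designed for accuracy can thus be made to end in agreement, with no loss of expected utility, using $\lceil\log_2K\rceil+1$ further bits.

With more actions, one inequality no longer controls every reply. It still controls the Human's choice *before* she hears the reply.

**Theorem 2 (Deferral with any number of actions).** *Let $\varepsilon,\delta\in(0,1)$. Every instance with $d$ actions has a protocol in which the Human sends a message $M$ taking at most*
$$d\Big(2+\frac3\delta\ln\frac1{\varepsilon\delta}\Big)$$
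*values and the Model replies with an action $A$ that is optimal for it. With probability at least $1-\delta$,*
$$\mathbb E[u_A\mid X,M]\ \ge\ \max_a\mathbb E[u_a\mid X]-\varepsilon .$$

> **Interpretation of Theorem 2.** If the Human reports only her preferred action, then deferring to the Model is good on average. She may nevertheless know that it is bad in the case before her. For fixed $\delta$, another $\log_2\log_2(1/\varepsilon)+O(1)$ bits make deferral acceptable to her in all but a $\delta$ fraction of cases.

## 5 Lower Bounds

**Theorem 3 (Two actions).** *Let $\varepsilon\le1/16$ and $\delta<1$. There is an instance with two actions on which every protocol reaching $(\varepsilon,\delta)$-agreement has cost at least*
$$\log_2\log_2(1/\varepsilon)+\log_2(1-\delta)-6 .$$

*Proof sketch.* Use Example 2. Given a transcript, the agents can agree at a common level only if one of them sees little weight on higher levels. Each transcript therefore accounts for $O(1/n)$ of the probability of agreement, and $\Omega(n)$ transcripts are needed. $\square$

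**Corollary 1.** *For every fixed $\delta\in(0,1)$, as $\varepsilon\to0$,*
$$\mathrm{CC}_2(\varepsilon,\delta)=\log_2\log_2(1/\varepsilon)\pm O(1).$$

> **Interpretation of Theorem 3.** In the worst case, further rounds of interaction save only a constant number of bits over Theorem 1. The tolerance $\varepsilon$ is also essential. The proof shows that exact agreement on this instance needs $\log_2n-O(1)$ bits, which is about the cost of sending a whole signal.

**Theorem 4 (Many actions).** *Let $\delta<1$, and suppose that*
$$m=\min\Big\{\Big\lfloor\frac{d-1}{6}\Big\rfloor,\Big\lfloor\frac1{22\varepsilon}\Big\rfloor\Big\}\ge1 .$$
*There is an instance with $d$ actions and independent signals on which every protocol reaching $(\varepsilon,\delta)$-agreement has cost at least $m/2+\log_2(1-\delta)-1$.*

*Proof sketch.* Actions are bets on the intermediate states of a computation of the inner product modulo $2$. Bets on later states pay slightly more. Whoever holds the next input bit can improve on any plausible bet except one on the final state. Agreement therefore requires predicting the inner product. $\square$

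> **Interpretation of Theorem 4.** For fixed $\delta$ and $1/\varepsilon\le d\le\mathrm{poly}(1/\varepsilon)$, the announcement protocol is optimal up to a factor $O(\log(1/\varepsilon))$. Theorems 2 and 4 also separate two forms of acceptance. Committing to the Model's decision before hearing it can be exponentially cheaper than endorsing a decision afterwards.

## 6 Learning the Protocol from Data

Suppose that there are two actions and that the designer does not know the prior. The designer has $N$ independent copies of $(X,Y,D)$, where $D\in[-1,1]$ is the realised advantage and $\mathbb E[D\mid X,Y]=f(X,Y)$.

**Theorem 5 (Sample complexity).** *Let $\varepsilon,\delta,\zeta\in(0,1)$, let $K$ be as in Theorem 1, and suppose that*
$$N\ge\frac{200K^2}{\varepsilon^2\delta^2}\Big(|\mathcal X|+|\mathcal Y|+\ln\frac4\zeta\Big).$$
*With probability at least $1-\zeta$ over the sample, the protocol of Theorem 1 built for the empirical distribution reaches $(\varepsilon,2\delta)$-agreement under the true prior.*

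The sample size grows with $|\mathcal X|+|\mathcal Y|$, whereas estimating the whole prior requires on the order of $|\mathcal X||\mathcal Y|$ samples.

## 7 Related Works

**Agreement on actions.** The closest work is that of Collina, Goel, Gupta and Roth [8], whose bound we improve for two actions. Their protocol has advantages that ours lacks: its messages are simply actions, and it applies to agents who are only calibrated. We assume a common prior and design the Human's message from it. Qualitative results on agreeing about decisions and bets are due to Cave [5], Bacharach [3], and Sebenius and Geanakoplos [16]. Example 1 is in the spirit of the slow dialogues of [11]. Bedaywi, Emmons, Haghtalab and Russell [4] also show that announcing actions can be slow on games of low communication complexity. They design protocols to achieve high utility, while our goal is endorsement by both agents.

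**Agreement on expectations.** Aaronson [1] proved a lower bound of $\Omega(\log(1/\varepsilon))$ bits for expectations, and Nayebi [15] extended it to many agents and objectives. Theorem 1 shows that agreeing on a binary decision is exponentially cheaper than that lower bound. Agreement need not pool all of the evidence. Conditions under which it does are given in [7, 9].

**Techniques.** The game in Lemma 1 resembles Nisan's minimax proof of Impagliazzo's hard-core lemma [13]. Removing mass at increasing prices resembles Fujishige's decomposition of a polymatroid [10]. Hart and Schmeidler [12] used the minimax theorem to obtain recommendations that players are willing to follow. Theorem 3 uses a finite form of the two-envelope paradox [14]. Theorem 4 ends with the standard discrepancy bound for the inner product [6], which we reprove.

### Future Work

**A fixed number of actions.** For fixed $d\ge3$ and $\delta$, the bounds here and in [8] leave a gap between $\Omega(\log\log(1/\varepsilon))$ and $O(1/\varepsilon)$. Lemma 1 equalises one quantity, while three actions require control of several at once.

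**Confidence and randomisation.** We do not know whether the term $\log(1/\delta)$ is necessary for interactive protocols, or whether deterministic protocols can match Theorem 1.

## 8 Conclusion

For a fixed failure probability, two Bayesian agents need $\log_2\log_2(1/\varepsilon)\pm O(1)$ bits in the worst case to agree on a binary decision. It is enough for one agent to state her preference and the approximate value to her of the other's advice. With about $1/\varepsilon$ actions, no comparable saving is possible, and repeatedly announcing preferred actions is nearly optimal.

## A Standing Assumptions

The instance and the protocol are known to both agents, and both follow the protocol. Signals of probability zero are deleted. The private and public coins are independent of each other and of the signals. Statements about posteriors concern histories of positive probability.

## B Preliminary Results

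We use von Neumann's minimax theorem: a function on a product of two polytopes that is affine in each argument has a saddle point. We also use the standard product structure of protocols.

**Lemma 2.** *Fix the public coins of a protocol of cost $C$. There are at most $2^C$ transcripts. For each transcript $t$ there are functions $\varphi_t:\mathcal X\to[0,1]$ and $\psi_t:\mathcal Y\to[0,1]$ with*
$$\mathbb P(T=t\mid X=x,Y=y)=\varphi_t(x)\,\psi_t(y).$$

*Proof.* Transcripts are the leaves of a binary tree of depth at most $C$. Let $\varphi_t(x)$ be the probability, over the Human's coins, that she sends the bit prescribed by $t$ at each of her nodes on the path to $t$. Define $\psi_t(y)$ in the same way for the Model. The two events are independent, and $T=t$ exactly when both occur. $\square$

The same argument shows that an agent's private coins carry no information about the other signal, given that agent's own signal and $T$. They can therefore be omitted from the conditioning.

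## C Main Proofs

### C.1 Proof of Lemma 1

Put $r_0=\mathbf 1_S$. For $j=0,\dots,J$ in turn, consider
$$L_j(\alpha,\beta)=\mathbb E\big[\alpha(X)\,(G_\beta(X)-v_j)\big],$$
where the minimising player chooses $0\le\alpha\le r_j$ and the maximising player chooses a reply rule $\beta$. Let $(\alpha_j,\beta_j)$ be a saddle point, and put $r_{j+1}=r_j-\alpha_j$.

With $\beta_j$ fixed, the minimisation separates over $x$. Hence
$$\alpha_j(x)>0\ \Longrightarrow\ G_j(x)\le v_j,\qquad r_{j+1}(x)>0\ \Longrightarrow\ G_j(x)\ge v_j.\tag{3}$$
The first implication is part 2. Since $G_J\le1<v_J$, the second gives $r_{J+1}=0$. Thus the functions $\alpha_j$ sum to $\mathbf 1_S$.

With $\alpha_j$ fixed, the rule $\beta_j$ maximises
$$\mathbb E[\alpha_j(X)G_\beta(X)]=\sum_y\sum_a\beta(a\mid y)\sum_xP(x,y)\,\alpha_j(x)\big(u_a(x,y)-u_b(x,y)\big).$$
This maximisation separates over $y$. Given $y$ and level $j$, the Model's posterior on $x$ is proportional to $P(x,y)\alpha_j(x)$. So $\beta_j(\cdot\mid y)$ is supported on the Model's optimal actions, which is part 1.

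For part 3 with $j=0$, compare $\beta_0$ with the rule that always replies $b$, whose gain is zero. For $j\ge1$, compare $\beta_j$ with $\beta_{j-1}$. If $\alpha_j(x)>0$ then $r_j(x)>0$, so (3) gives $G_{j-1}(x)\ge v_{j-1}$. Therefore
$$\mathbb E[\alpha_jG_j]\ \ge\ \mathbb E[\alpha_jG_{j-1}]\ \ge\ v_{j-1}\,\mathbb E[\alpha_j].$$
Dividing by $\mathbb E[\alpha_j]$ proves part 3.

Finally, $\alpha_j$ is obtained by minimising $\sum_yz_y-v_j\,\mathbb E[\alpha(X)]$ subject to $0\le\alpha\le r_j$ and
$$z_y\ge\sum_xP(x,y)\,\alpha(x)\big(u_a(x,y)-u_b(x,y)\big)\qquad\text{for all }y,a.$$
The optimal dual variables of these last constraints are the probabilities $\beta_j(a\mid y)$. $\square$

### C.2 Proof of Theorem 1

**The protocol.** Put
$$\mu=\frac{\varepsilon\delta}{5},\qquad v_0=\frac{\mu\delta}{2}=\frac{\varepsilon\delta^2}{10},\qquad\eta=\frac\delta2 .$$
Split $\mathcal X$ into four classes:
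$$\{F\le-\mu\},\qquad\{-\mu<F\le0\},\qquad\{0<F<\mu\},\qquad\{F\ge\mu\}.$$
Apply Lemma 1 to each class, with default action $0$ for the first two and default action $1$ for the last two. The Human sends her class and a level $j$ drawn with probability $\alpha_j(X)$. The Model replies with $A\sim\beta_j(\cdot\mid Y)$, using the rule for that class.

Since $\ln(1+\delta/2)\ge\delta/3$, the number of messages is at most
$$4(J+1)\le4\Big(2+\frac3\delta\ln\frac1{v_0}\Big)\le K,$$
where the last step uses $\ln(1/v_0)>2$.

Part 1 follows from Lemma 1. For part 3, the Model knows both its own initially preferred action and the Human's. Its reply is at least as good as either, given its information. Taking expectations proves the claim.

**The posteriors.** For part 2, condition on a message. We treat the classes with default action $0$, where $F\le0$. The other two are handled identically after exchanging the actions. Here
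$$G_j(x)=\mathbb E\big[f(x,Y)\,\beta_j(1\mid Y)\mid X=x\big].$$
The Human's message is independent of $Y$ given $X$. Writing $\Delta_H(x,j,a)$ for her expected advantage after reply $a$, we obtain
$$\begin{aligned}
\mathbb P_j(A=1\mid X=x)\,\Delta_H(x,j,1)&=G_j(x),\\
\mathbb P_j(A=0\mid X=x)\,\Delta_H(x,j,0)&=F(x)-G_j(x).
\end{aligned}\tag{4}$$
The Model has $\Delta_M\ge0$ when $A=1$ and $\Delta_M\le0$ when $A=0$. The tower property then gives
$$\begin{aligned}
\mathbb E_j\big[|\Delta_M|\,\mathbf 1\{A=1\}\big]&=\mathbb E_j\,G_j,\\
\mathbb E_j\big[|\Delta_M|\,\mathbf 1\{A=0\}\big]&=\mathbb E_j[G_j-F].
\end{aligned}\tag{5}$$

**Case 1: $j\ge1$.** If $G_j(X)\ge0$, then (4) and $F\le0$ show that either reply is optimal for the Human once she has heard it. By (1), this fails with probability at most $\eta\le\delta$.

**Case 2: $j=0$ in the class $\{F\le-\mu\}$.** By (4), reply $0$ is optimal for the Human unless $G_0(X)<-\mu$. By (2) and Markov's inequality, that event has probability at most $v_0/\mu=\delta/2$. For reply $1$, equations (2), (4) and (5) give
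$$\mathbb E_0\big[(|\Delta_H|+|\Delta_M|)\,\mathbf 1\{A=1\}\big]=\mathbb E_0|G_0|+\mathbb E_0G_0\le3v_0 .$$
So the probability that $A=1$ and $|\Delta_H|+|\Delta_M|>\varepsilon$ is at most $3v_0/\varepsilon\le\delta/2$. The total failure probability is at most $\delta$.

**Case 3: $j=0$ in the class $\{-\mu<F\le0\}$.** Equations (2), (4) and (5) give
$$\mathbb E_0|\Delta_H|=\mathbb E_0|G_0|+\mathbb E_0|F-G_0|\le4v_0+\mu,$$
$$\mathbb E_0|\Delta_M|=\mathbb E_0[2G_0-F]\le2v_0+\mu .$$
The sum is at most $5\mu=\varepsilon\delta$. By Markov's inequality, $|\Delta_H|+|\Delta_M|>\varepsilon$ with probability at most $\delta$. $\square$

### C.3 Proof of Theorem 2

Partition $\mathcal X$ according to the Human's preferred action $b(x)$, breaking ties in a fixed way. Apply Lemma 1 to each class with that default action, $v_0=\varepsilon\delta$ and $\eta=\delta/2$. The message $M$ consists of the class and the level. The bound on the number of messages follows from $\ln(1+\delta/2)\ge\delta/3$.

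Given $X$, the message is independent of $Y$. If its level is $j$, then
$$\mathbb E[u_A\mid X,M]-\max_a\mathbb E[u_a\mid X]=G_j(X).$$
For $j\ge1$, this is negative with probability at most $\delta$, by (1). For $j=0$, it is below $-\varepsilon$ with probability at most $v_0/\varepsilon=\delta$, by (2). $\square$

### C.4 Proof of Theorem 3

Let $n=\lfloor\frac14\log_2(1/\varepsilon)\rfloor\ge1$, so that $\varepsilon\le16^{-n}$. Take $\mathcal X=\mathcal Y=\{1,\dots,n\}$. With probability $1-1/n$, the signals are equal and uniform. With probability $1/n$, they are independent and uniform. Both marginals are uniform, and $P(x,y)=n^{-3}$ for $x\ne y$. Put
$$f(x,y)=\operatorname{sign}(y-x)\,2^{x+y-2n}\in[-1,1],$$
with $\operatorname{sign}(0)=0$.

Consider a protocol of cost $C$. Fix its public coins and a transcript, and let $\varphi,\psi$ be given by Lemma 2. Define
$$I_\psi=\Big\{h:\sum_{y>h}\psi(y)<1\Big\},\qquad I_\varphi=\Big\{h:\sum_{x>h}\varphi(x)<1\Big\}.$$

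Suppose that the Human holds $h\notin I_\psi$. Since $\sum_{y<h}2^y<2^h$,
$$\sum_yP(h,y)\,\psi(y)\,f(h,y)\ \ge\ n^{-3}\,2^{h-2n}\big(2^{h+1}-2^h\big)=n^{-3}\,4^{h-n}.$$
Her expected advantage is this sum divided by $\sum_yP(h,y)\psi(y)\le1/n$. Hence
$$\Delta_H\ge n^{-2}\,4^{1-n}>16^{-n}\ge\varepsilon,$$
and action $0$ is not $\varepsilon$-optimal for her. The prior is symmetric and $f$ is antisymmetric. So if the Model holds $h\notin I_\varphi$, then $\Delta_M<-\varepsilon$ and action $1$ is not $\varepsilon$-optimal for it.

Agreement at $X=Y=h$ on this transcript therefore requires $h\in I_\psi\cup I_\varphi$. If $h_0$ is the least element of $I_\psi$, then
$$\sum_{h\in I_\psi}\psi(h)\le\psi(h_0)+\sum_{y>h_0}\psi(y)<2 .$$
The same bound holds for $\varphi$ on $I_\varphi$. The probability of reaching this transcript with equal signals and agreeing is thus at most
$$\frac1n\sum_{h\in I_\psi\cup I_\varphi}\varphi(h)\psi(h)\le\frac4n .$$

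Summing over transcripts, adding $\mathbb P(X\ne Y)\le1/n$, and averaging over the public coins gives
$$1-\delta\le\frac{4\cdot2^C+1}{n}\le\frac{5\cdot2^C}{n}.$$
Finally, $n\ge\frac18\log_2(1/\varepsilon)$ and $\log_240<6$, which gives the stated bound. $\square$

Corollary 1 follows from this bound and the cost $\lceil\log_2K\rceil+1$ of the protocol in Theorem 1.

### C.5 Proof of Theorem 4

**The instance.** Let $X$ and $Y$ be independent and uniform on $\{0,1\}^m$. Define $Z_0=0$ and, for $i=1,\dots,m$,
$$Z_{2i-1}=(Z_{2i-2},X_i),\qquad Z_{2i}=Z_{2i-2}\oplus X_iY_i .$$
Then $Z_{2m}=\langle X,Y\rangle\bmod2$. For even $s$, the state $Z_{s+1}$ is a function of $Z_s$ and $X$. For odd $s$, it is a function of $Z_s$ and $Y$.

There is one action $(s,z)$ for each time $s\in\{0,\dots,2m\}$ and each possible value $z$ of $Z_s$. Its utility is
$$w_s\,\mathbf 1\{Z_s=z\},\qquad w_s=\frac78+\frac{s}{16m}\le1 .$$
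This uses at most $6m+1\le d$ actions. Any remaining actions have utility zero.

**Agreement predicts the inner product.** Action $(0,0)$ has utility $7/8$ with certainty, and $\varepsilon\le1/22$. Hence an action that is $\varepsilon$-optimal for both agents has the form $(s,z)$, and each agent gives the event $Z_s=z$ probability at least $7/8-\varepsilon\ge3/4$.

Suppose that $s<2m$. One agent can compute the successor $z'$ of $z$ from its own signal. Let $q\ge3/4$ be that agent's probability for $Z_s=z$. It values $(s+1,z')$ at no less than $w_{s+1}q$, which exceeds its value for $(s,z)$ by
$$\frac{q}{16m}\ge\frac{3}{64m}>\varepsilon .$$
This is a contradiction, so $s=2m$. Whenever the agents agree, therefore,
$$\big|\mathbb E[(-1)^{\langle X,Y\rangle}\mid X,T]\big|\ge\tfrac12.\tag{6}$$

**Short protocols do not predict it.** Fix the public coins of a protocol of cost $C$. For a transcript $t$, put
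$$\widehat\psi_t(x)=\mathbb E\big[\psi_t(Y)(-1)^{\langle x,Y\rangle}\big].$$
Parseval's identity gives $\sum_x\widehat\psi_t(x)^2\le1$. By the Cauchy–Schwarz inequality, $\mathbb E|\widehat\psi_t(X)|\le2^{-m/2}$. Lemma 2 then gives
$$\mathbb E\,\big|\mathbb E[(-1)^{\langle X,Y\rangle}\mid X,T]\big|=\sum_t\mathbb E\big[\varphi_t(X)\,|\widehat\psi_t(X)|\big]\le2^{C-m/2}.$$
Averaging over the public coins and using (6), we obtain $(1-\delta)/2\le2^{C-m/2}$. $\square$

### C.6 Proof of Theorem 5

Write $\widehat{\mathbb E}$ for the empirical expectation. Build the protocol of Section C.2 from the empirical prior and $\widehat f=\widehat{\mathbb E}[D\mid X,Y]$. A signal absent from the sample sends a fixed message or reply. In this proof, $j$ denotes a whole message, including its class.

**Uniform convergence.** Let $\gamma=\varepsilon\delta/(10K)$. We claim that with probability at least $1-\zeta$,
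$$\big|(\mathbb E-\widehat{\mathbb E})[s(X)s'(Y)]\big|\le\gamma,\qquad\big|(\mathbb E-\widehat{\mathbb E})[D\,s(X)s'(Y)]\big|\le\gamma\tag{7}$$
for all $s:\mathcal X\to[-1,1]$ and $s':\mathcal Y\to[-1,1]$. By bilinearity, it suffices to check functions with values $\pm1$. Hoeffding's inequality and a union bound give failure probability at most
$$4\cdot2^{|\mathcal X|+|\mathcal Y|}\,e^{-N\gamma^2/2}\le\zeta .$$
Assume (7) from now on.

**Regret.** An agent's *regret* is its largest value minus its value for the reply $A$. For a transcript $t=(j,a)$, put
$$W_t(x)=\mathbb E\big[D\,\mathbf 1\{X=x\}\,\alpha_j(X)\,\beta_j(a\mid Y)\big],$$
and define $\widehat W_t(x)$ in the same way with $\widehat{\mathbb E}$. The pair $(x,t)$ contributes $\big((-1)^aW_t(x)\big)^+$ to the Human's expected regret. Applying (7) with $s=\alpha_j\operatorname{sign}(W_t-\widehat W_t)$ and $s'=\beta_j(a\mid\cdot)$ gives
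$$\sum_x\big|W_t(x)-\widehat W_t(x)\big|\le\gamma .$$
There are at most $2K$ transcripts. On any set of pairs $(x,t)$, her true and empirical expected regrets therefore differ by at most $2K\gamma$. The same argument applies to the Model. Its empirical regret is zero, so its true expected regret is at most $2K\gamma$.

Let $\mathcal B$ be the set of pairs $(x,j)$ such that $x$ occurs in the sample, the level of $j$ is positive, and the empirical gain $G_j(x)$ is negative. By (1), $\mathcal B$ has empirical probability at most $\delta$. Applying (7) with $s(x)=\sum_j\alpha_j(x)\mathbf 1\{(x,j)\in\mathcal B\}$ and $s'=1$ shows that its true probability is at most $\delta+\gamma$.

By (4), the Human's empirical expected regret given $(x,j)$ is at most $2(-G_j(x))^+$. By (2), her total empirical expected regret outside $\mathcal B$ is at most $2v_0$. Her true expected regret outside $\mathcal B$ is thus at most $2v_0+2K\gamma$.

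**Conclusion.** By Markov's inequality, the reply fails to be $\varepsilon$-optimal for both agents with probability at most
$$\delta+\gamma+\frac{2v_0+4K\gamma}{\varepsilon}\ \le\ \delta+\frac\delta{10}+\frac\delta5+\frac{2\delta}5\ \le\ 2\delta .\qquad\square$$
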